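# Random Selection of the Optimal Learning Rate under μP

Claude

*Autonomous unpublished manuscript*

**Exponentially Many Ties, a Full-Support Limit Law, and Gaussian Data**

## Abstract

If several learning rates are optimal at infinite width, which one is optimal for a wide finite network? We answer this question for linear μP networks with two trained matrices, after any fixed number $t\ge2$ of gradient steps, when the labels form an eigenvector of the Gram matrix. This covers whitened data with arbitrary labels. The limiting loss has $\Theta(3^t)$ global minimizers, except possibly at one label scale. Our main theorem states that, for Gram rank at least two and all but finitely many label scales, the finite-width optimum converges in law to an explicit random limit that gives positive probability to every one of these minimizers. The optimal learning rate therefore depends on the initialization at arbitrarily large width. The same holds for Gaussian inputs when the width is at most proportional to the input dimension. The proof shows that no two minimizers respond proportionally to initialization noise, using an irreducibility theorem and a non-archimedean analysis of gradient descent.

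## 1 Introduction

Under the maximal-update parametrization (μP), a learning rate tuned on a narrow network is meant to remain optimal on a wide one [11, 12]. Hayou [5] formalized this as convergence in probability of the optimal learning rate to a constant. He proved it on compact search intervals for deep linear networks whose limiting loss has a single minimizer. Feng [3] showed that this hypothesis can fail. With two trained matrices and two steps, some full-rank datasets have three tied minimizers, and each survives at finite width as a local minimum.

A tie in the limit does not yet contradict transfer. Tuning sees only the finite-width loss, which could favor the same branch for almost every initialization. One might expect this, since branches with large learning rates amplify noise much more than the others.

We therefore ask how a finite network breaks the tie. Is the winner deterministic? If not, which branches can win as the number of steps grows? And does the answer matter for data that are not exactly tied?

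**Main contributions.**

1. For every $t\ge2$ and all but finitely many label scales, we find the limit law of the finite-width optimum on tied data and prove that it charges every limiting minimizer (Theorem 6.1). Transfer in the sense of [5] thus fails on a compact interval.
2. We prove the separation property behind this law: the noise responses of distinct minimizers are pairwise linearly independent (Theorem 5.2).
3. We count the atoms of the law. There are order $3^t$ of them, and exactly $3^{t-1}$ for large labels (Proposition 4.2).
4. We extend the law to Gaussian inputs of dimension $d$ and width $n=O(d)$. In one example with many samples, the optimum jumps by a factor of four when $n/d$ crosses an explicit constant (Theorem 7.1).

## 2 Related work and positioning

**Transfer with a unique optimum.** Ghosh, Wu, and Bietti [4] introduced a quantitative notion of transfer. Wen et al. [10] prove a central limit theorem for Tensor Programs and deduce $n^{-1/2}$ rates around a unique limiting optimum. Sakai and Imaizumi [9] treat one trained matrix. On isotropic data they show that transfer is not fast, although the optimum still converges to a constant. With a second trained matrix, we find fluctuations of order one.

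**Tied optima.** The closest work is Feng [3], from which we take the model, the compressed recursion, and the tied family. That paper treats $t=2$, proves generic uniqueness, and constructs the three local branches. It does not compare their finite-width losses.

**Large-step dynamics.** On tied data the limiting dynamics is gradient descent for scalar factorization. Liang and Montúfar [7] found its critical step size, its monotone quantity, and the cubic dynamics on its critical ellipse, which gives entropy at least $\log3$; see also Moon [8]. Propositions 4.2 and 4.3 use these structures, with the learning rate varying and the initialization fixed. Two further techniques come from complex dynamics: iteration over Puiseux series [6], and proving irreducibility over $\mathbb Q$ before passing to $\mathbb C$ through a smooth rational point [2].

## 3 Problem setup and aligned data

Fix inputs $x_1,\dots,x_m\in\mathbb R^d$ and labels $y\in\mathbb R^m$, and put $K_{ij}=\langle x_i,x_j\rangle/d$. The network is $f_n(x)=V^\top W_2W_1W_0x$. The entries of $W_0\in\mathbb R^{n\times d}$, $W_1,W_2\in\mathbb R^{n\times n}$, and $V\in\mathbb R^n$ are independent centered Gaussians with variances $d^{-1},n^{-1},n^{-1},n^{-2}$. Only $W_1$ and $W_2$ are trained, by gradient descent with rate $\eta$ on $\frac1{2m}\sum_i(f_n(x_i)-y_i)^2$. The loss after $t$ steps is $\mathcal L_n^{(t)}(\eta)$.

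Set
$$U=[W_0x_1,\dots,W_0x_m],\quad A_s=W_1^{(s)}U,\quad q_s=n(W_2^{(s)})^\top V,\quad K_n=\tfrac1nU^\top U,\quad \nu_n=n\|V\|^2 .$$
Multiplying the two matrix updates by $U$ and $nV$ gives the recursion of [3, Proposition 4.1] at every step:
$$r_s=\tfrac1nA_s^\top q_s-y,\qquad A_{s+1}=A_s-\tfrac\eta m\,q_sr_s^\top K_n,\qquad q_{s+1}=q_s-\tfrac\eta m\,\nu_nA_sr_s. \tag{1}$$
Hence $r_t$ is a fixed polynomial in $\eta$ and
$$\Xi_n=\big(K_n,\ \nu_n,\ n^{-1}[A_0,q_0]^\top[A_0,q_0]\big).$$
By the law of large numbers, $\Xi_n\to\Xi_\infty=(K,1,\operatorname{diag}(K,1))$ in probability. Substituting $\Xi_\infty$ defines $\mathcal L_\infty^{(t)}$.

**Aligned data.** We call $(K,y)$ *aligned* if $y=y_0+y_\lambda$, where $Ky_0=0$ and $Ky_\lambda=\lambda y_\lambda\ne0$. This is the family of [3, Theorem 6.1]. It contains $K=I+\mathbf 1\mathbf 1^\top$ with constant nonzero labels. It also contains all *whitened* data, meaning that $K$ is a multiple of an orthogonal projector and $Ky\neq0$.

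**Normalization.** The matrices $K_n$ and $A_s$ annihilate $\ker K$, so $y_0$ only adds a constant to the loss. We restrict to the range of $K$, whose dimension we denote by $k$. Put
$$z=\frac{\lambda\eta}{m},\qquad \theta=\frac{\|y_\lambda\|^2}{\lambda},\qquad \sigma=\sqrt\theta,\qquad c=\sigma z .$$
Divide $U$, $A_s$, and $y$ by $\sqrt\lambda$ and pass to an eigenbasis. Then (1) holds with $z$ in place of $\eta/m$, and
$$K=\operatorname{diag}(1,\mu_2,\dots,\mu_k),\qquad \mu_i>0,\qquad y=(\sigma,0,\dots,0).$$
From now on, learning rates are measured in the variable $z$.

Write $A_s=[a_s,b_{2,s},\dots,b_{k,s}]$, and let $\langle\cdot,\cdot\rangle$ denote the inner product on $\mathbb R^n$ divided by $n$. We call the first coordinate of $r_s$ *longitudinal* and the others *transverse*.

## 4 The tied landscape at every horizon

**Proposition 4.1 (Planar recursion).** *At infinite width the transverse residuals vanish, and the longitudinal residual is $\sigma R_s$. Here $\rho_s=cR_s$ and $D_s=\rho_s+c$ are determined by $\rho_0=-c$, $S_0=z$, and*
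$$\rho_{s+1}=\rho_sQ_{s+1},\qquad Q_{s+1}=1-2S_s+\rho_sD_s,\qquad S_{s+1}=(1+\rho_s^2)S_s-2\rho_sD_s. \tag{2}$$
*The global minimizers of $\mathcal L_\infty^{(t)}$ are the positive zeros of $R_t=-Q_1\cdots Q_t$.*

*Proof sketch.* Each step only rescales the vectors $a_s\pm q_s$. See Appendix A.1. □

The first two factors are $Q_1=1-2z$ and $Q_2=1-2z+4\theta z^3(z-1)$. By [3, Theorem 6.1], $R_2$ has exactly three positive zeros. They are simple and satisfy
$$0<z_-<z_0=\tfrac12,\qquad z_+>1 .$$
Let $N_t(\theta)$ be the number of distinct positive zeros of $R_t$. Thus $N_t\ge3$ for $t\ge2$.

**Proposition 4.2 (Number of optimal rates).** *Write $\sigma=\cos\varphi/\sin^2\varphi$ with $0<\varphi<\pi/2$.*

*(a) The optimal rates lie in a bounded interval independent of $t$, and*
$$3^{t-1}\Big|1-\frac{3\varphi}{\pi}\Big|-\frac12\ \le\ N_t(\theta)\ \le\ 2\cdot3^{t-1}-1 .$$
*In particular, $N_t(\theta)=\Theta(3^t)$ for every $\theta\ne4/9$.*

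*(b) For each $t$, $N_t(\theta)=3^{t-1}$ for all sufficiently large $\theta$.*

*Proof sketch.* Beyond the critical step size, each large sign change of $\rho_s$ produces three of $\rho_{s+1}$. Part (b) follows by comparing the sizes of the complex roots with their product. See Appendices A.2 and A.6. □

**Proposition 4.3 (Irreducibility).** *The polynomials $Q_1,Q_2,\dots$ are irreducible in $\mathbb C[z,\theta]$ and pairwise nonproportional.*

*Proof sketch.* On the critical ellipse, $Q_s$ becomes an Eisenstein polynomial at the prime $3$. See Appendix A.3. □

Thus all roots of $Q_s$ are conjugate as algebraic functions of $\theta$. An algebraic identity satisfied by one root can be tested on whichever root is easiest to compute.

## 5 Noise responses and their separation

At finite width, a small change of $z$ cancels the longitudinal residual near any simple zero of $R_t$. The depth of each branch is therefore set by its transverse residuals. These are driven by three overlaps for each $i\ge2$:
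$$u_i=\big(\langle b_{i,0},q_0\rangle,\ \langle b_{i,0},a_0\rangle,\ (K_n)_{i1}\big),\qquad u=(u_2,\dots,u_k).$$
For $\mu>0$, consider the linear recursion
$$\begin{aligned}
g_{s+1}&=(1-\mu z)g_s-\rho_sh_s+(\rho_sD_s-S_s)(\mu g_s+\sigma R_s\delta),\\
h_{s+1}&=h_s-\rho_sg_s+(\rho_sS_s-D_s)(\mu g_s+\sigma R_s\delta).
\end{aligned}\tag{3}$$
Define the *response vector* $v_t(z;\mu)=(\alpha,\beta,\gamma)$ by $g_t=\alpha g_0+\beta h_0+\gamma\delta$.

**Lemma 5.1 (Transverse response).** *The transverse part of $r_t$ equals $J(z,\Xi_n)u$ for a polynomial matrix $J$, and*
$$J(z,\Xi_\infty)u=\big(v_t(z;\mu_i)\cdot u_i\big)_{i=2}^k .$$

*Proof sketch.* The transverse part vanishes when $u=0$, and (3) is its linearization. See Appendix A.4. □

A branch would never win if its responses were a fixed larger multiple of those of another branch. The next theorem excludes this for all pairs of branches.

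**Theorem 5.2 (Separation).** *Fix $t\ge2$ and $\mu>0$. There is a finite set $\mathcal E_t(\mu)$ such that, for every $\theta\in(0,\infty)\setminus\mathcal E_t(\mu)$, all zeros of $R_t$ are simple, and $v_t(z;\mu)$ and $v_t(z';\mu)$ are linearly independent for any two distinct zeros $z,z'$.*

*Proof sketch.* Expand the roots as $\theta\to\infty$. By Proposition 4.3, we may move one root of the pair to a root of smallest order. The direction of its response differs in order of magnitude from that of every larger root, and in leading coefficient from that of every other root of the same order. See Appendix A.5. □

## 6 Random selection at finite width

### 6.1 The limit law

Let $G_{i1},G_{i2},G_{i3}$, for $2\le i\le k$, be independent standard Gaussians. Define
$$Z_i=\sqrt{\mu_i}\,(G_{i1},\ G_{i2}+G_{i3},\ G_{i3}),\qquad H(z)=\sum_{i=2}^k\big(v_t(z;\mu_i)\cdot Z_i\big)^2. \tag{4}$$
Call a compact interval $I\subset[0,\infty)$ *admissible* if it contains a zero of $R_t$ and neither endpoint is a zero.

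**Theorem 6.1 (Every optimal rate is selected).** *Let the data be aligned with $k\ge2$, let $t\ge2$, and let $\theta\notin\mathcal E_t(\mu_2)$. Let $I$ be admissible, and let $z_1,\dots,z_N$ be the zeros of $R_t$ in $I$. Then every measurable minimizer $\hat z_n$ of $\mathcal L_n^{(t)}$ on $I$ converges in law to a random variable $\hat z$ supported on these zeros, and*
$$\pi_j:=\mathbb P(\hat z=z_j)=\mathbb P\big(H(z_j)<H(z_l)\text{ for all }l\ne j\big)>0\qquad\text{for every }j .$$

*Proof sketch.* The squared residuals at the bottoms of the branches, multiplied by $n$, converge jointly to $(H(z_j))_j$. By Theorem 5.2, some noise vector is orthogonal to the response of branch $j$ and to no other response. Branch $j$ wins on a neighborhood of that vector. See Appendix A.7. □

**Corollary 6.2 (Failure of transfer).** *In Theorem 6.1, suppose $N\ge2$. Then $\hat z_n$ does not converge in probability to a constant. Two independently initialized networks, with widths tending to infinity, select different branches with limiting probability $1-\sum_j\pi_j^2>0$. If $I$ contains all optimal rates, the limit law has exactly $N_t(\theta)$ atoms.*

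*Proof.* The limit law has $N$ atoms, and the two minimizers are independent. □

### 6.2 Two steps on whitened data

**Proposition 6.3 (Explicit responses).** *For $t=2$ and $\mu=1$,*
$$(\alpha,\beta,\beta+\gamma)=
\begin{cases}-\sigma^3\,(0,\tfrac1{16},\tfrac18),& z=z_0,\\[2pt]
\big(c^2(1-2z),\ zc^3(5-4z),\ 2c^3(2-z)\big),& z=z_\pm .\end{cases}\tag{5}$$
*For whitened data with $k\ge2$, the conclusion of Theorem 6.1 at $t=2$ holds for every $\theta>0$. For each $k$ there is a $\theta$ at which, on an interval containing all three branches, $z_-$ is selected with probability exactly $1/2$.*

*Proof sketch.* Iterate (3) twice. The probability of $z_-$ moves continuously from $0$ to $1$ as $\theta$ runs over $(0,\infty)$. See Appendix A.8. □

At that label scale, two independent wide networks disagree with limiting probability at least $1/2$.

## 7 Consequences for Gaussian data

Let $x_1,\dots,x_m$ be independent $N(0,I_d)$ vectors with $d\ge m\ge2$, and fix $y\ne0$. These data are almost surely not aligned. However, $K$ is within order $d^{-1/2}$ of the identity, while initialization noise has order $n^{-1/2}$. We use the notation of Section 3 for the reference data $(I_m,y)$, so that $z=\eta/m$ and $\theta=\|y\|^2$.

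**Theorem 7.1 (Width against input dimension).** *Fix $m$, and let $n,d\to\infty$ with $n/d\to\chi\in[0,\infty)$.*

*(a) Suppose that $t=2$, or that $t\ge3$ and $\theta\notin\mathcal E_t(1)$. Then the conclusion of Theorem 6.1 holds with $\mu_i=1$ and with $G_{i3}$ replaced by $\sqrt{1+\chi}\,G_{i3}$ in (4). Two independent networks trained on the same dataset select any prescribed pair of branches with positive limiting probability.*

*(b) Let $t=2$, $\theta=3/32$, and $I=[0,3]$. The minimizer of the infinite-width loss on $I$ tends to $2$ in probability as $d\to\infty$. As $m\to\infty$, the law in (a) concentrates at*
$$z=\tfrac12\quad\text{if }\chi<\chi_c,\qquad z=2\quad\text{if }\chi>\chi_c,\qquad\text{where }\chi_c=245758.75 .$$

*Proof sketch.* Sampling noise in $K$ adds to the noise in $K_n$. For large $m$, the branch with the smallest $\mathbb E H$ wins, and (5) gives these expectations. See Appendix A.9. □

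In (b), a network $10^5$ times wider than its input dimension reliably selects a quarter of the infinite-width optimum. Agreement across seeds and across many widths therefore does not show that the optimum has reached its limit.

## 8 Discussion and limitations

On aligned data, finite width does not supply a deterministic rule for choosing among the tied learning rates. Three initial overlaps per transverse direction decide the outcome, and every branch can win.

**Limitations.** We treat two trained linear layers, a fixed horizon, and a compact search interval. The failure concerns the location of the optimum: every selected rate has loss tending to the optimal value. We give no uniform lower bound on the probabilities $\pi_j$, and many may be very small. We do not determine the growth of $N_t(4/9)$. For $t\ge3$ the exceptional set in Theorem 5.2 cannot be dropped, because a response vector can vanish (Appendix A.8).

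**Future directions.** It would be useful to know how the entropy of the limit law depends on $t$, and whether $N_t\le3^{t-1}$ for every $\theta$. At greater depth, the limiting dynamics of [1] would have to replace the planar recursion.

## A Proofs of the main results

### A.1 Proof of Proposition 4.1

At $\Xi_\infty$ the vectors $a_0,q_0,b_{i,0}$ are orthogonal, and $a_0,q_0$ have norm one. By induction in (1), each $b_{i,s}$ stays fixed and orthogonal to $a_s$ and $q_s$. With $\rho_s=z(\langle a_s,q_s\rangle-\sigma)$, we get
$$a_{s+1}\pm q_{s+1}=(1\mp\rho_s)(a_s\pm q_s).$$
Put $X_s=z\|a_s+q_s\|^2/4$ and $Y_s=z\|a_s-q_s\|^2/4$. Since $a_s+q_s\perp a_s-q_s$,
$$S_s:=X_s+Y_s=z\|q_s\|^2,\qquad D_s:=X_s-Y_s=z\langle a_s,q_s\rangle .$$
Moreover,
$$X_{s+1}=(1-\rho_s)^2X_s,\qquad Y_{s+1}=(1+\rho_s)^2Y_s,\qquad D_{s+1}=(1+\rho_s^2)D_s-2\rho_sS_s. \tag{6}$$
This gives (2). The loss is a constant plus a positive multiple of $R_t^2$. Since $R_t(1/2)=0$ and $R_t(0)=-1$, its minimizers are the positive zeros of $R_t$. □

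We also record a second form of (2). For $E_s=2S_s-c\rho_s-4$, substitution gives
$$Q_{s+1}=\rho_s^2-3-E_s,\qquad E_{s+1}=(1+c\rho_s+\rho_s^2)E_s,\qquad E_0=2z+c^2-4. \tag{7}$$
On the critical ellipse $E=0$, the residual therefore evolves by $T(\rho)=\rho^3-3\rho$. The first step gives
$$\rho_1=c(2z-1),\qquad D_1=2zc,\qquad S_1=z(1+c^2),\qquad E_1=E_0 .$$

### A.2 Proof of Proposition 4.2(a)

**Upper bound.** By (7) and induction, for $s\ge1$ the leading term of $\rho_s$ in $z$ is $(2\sigma z^2)^{3^{s-1}}$, and $\deg_zE_s\le2\cdot3^{s-1}$. Hence $\deg_zR_t=2\cdot3^{t-1}-1$.

**Large rates.** Suppose $\rho_s\ge3$ and $\rho_s^2\ge4S_s$. Then (2) gives $\rho_{s+1}\ge\rho_s^3/2$ and $S_{s+1}\le\rho_s^4/2$, so both inequalities persist. They hold at $s=1$ for all large $z$. This bounds the zeros uniformly in $t$.

**Persistent signs.** Let $z_*=2\sin^2\varphi$, so that $c=2\cos\varphi$ and $E_0=0$ at $z_*$. Fix $z>z_*$. Following [7], let $\Lambda_s$ be the larger root of
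$$P_s(\Lambda)=\Lambda^2-S_s\Lambda+c\rho_s .$$
Then $\Lambda_0=z(1+\sqrt{1+4\theta})/2=2z/z_*$, which exceeds $\max(2,c)$. Using $S_s\Lambda_s=\Lambda_s^2+c\rho_s$ in (2) gives
$$P_{s+1}(\Lambda_s)=-\rho_s^2(\Lambda_s-2)(\Lambda_s^2-c^2)/\Lambda_s .$$
By induction, every $\Lambda_s$ is real and exceeds $\max(2,c)$.

If $Y_s=0$, then $P_s=(\Lambda-\rho_s)(\Lambda-c)$, so $\rho_s>2$. If $X_s=0$, then $P_s=(\Lambda+\rho_s)(\Lambda+c)$, so $\rho_s<-2$.

Call $z>z_*$ *$s$-positive* if $\rho_j(z)>2$ for all $j\ge s$, and *$s$-negative* if $\rho_j(z)<-2$ for all $j\ge s$. By (6), a point with $\rho_s=1$ is $(s+1)$-negative, and a point with $\rho_s=-1$ is $(s+1)$-positive.

**Tripling.** Put $\psi=|\pi-3\varphi|$. We may assume $\psi>0$. Since $T(2\cos x)=2\cos3x$, we have $\rho_s(z_*)=2\cos(3^{s-1}\psi)$ for $s\ge1$. Write
$$3^{s-1}\psi=l_s\pi+\xi_s,\qquad l_s\in\mathbb Z_{\ge0},\quad 0<\xi_s\le\pi .$$
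We claim that there are points $\zeta_0>\dots>\zeta_{l_s}>z_*$ that are alternately $s$-positive and $s$-negative, starting with a positive one.

For $s=1$ we have $l_1=0$, and any large $\zeta_0$ works. Assume the claim for $s$. Moving left from $\zeta_j$ to $\zeta_{j+1}$, the function $(-1)^j\rho_s$ takes the value $1$ and later the value $-1$. Inserting two such points preserves alternation at time $s+1$. Moving left from $\zeta_{l_s}$ to $z_*$, the function $(-1)^{l_s}\rho_s$ goes from above $2$ to $2\cos\xi_s$. This supplies one more point if $\xi_s>\pi/3$, and a second if $\xi_s>2\pi/3$. The total is $l_{s+1}+1$, which proves the claim.

At time $t$ there is a zero between any two consecutive points. There is another in $(z_*,\zeta_{l_t})$ if $\xi_t>\pi/2$. Hence $N_t\ge3^{t-1}\psi/\pi-1/2$. Finally, $\psi=0$ exactly when $\theta=4/9$. □

### A.3 Proof of Proposition 4.3

Treat $z$ and $\omega=c^2$ as independent variables. Since $\rho_s^2=\omega R_s^2$ and $c\rho_s=\omega R_s$, all of $R_s,S_s,E_s,Q_s$ lie in $\mathbb Z[z,\omega]$. Induction in (2) gives
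$$Q_s|_{\omega=0}=1-2z,\qquad Q_s|_{z=0}=1. \tag{8}$$
Induction in (7) gives the total-degree bounds
$$\deg R_s\le\tfrac12(3^s-1),\qquad \deg E_s\le\tfrac12(3^s+1),\qquad \deg Q_{s+1}\le3^s .$$

On the line $2z+\omega=4$, we have $Q_{s+1}=T^{\circ s}(c)^2-3$. This is a monic polynomial of degree $3^s$ in $\omega$. It is congruent to $\omega^{3^s}$ modulo $3$ and has constant term $-3$, so it is irreducible by Eisenstein's criterion. Thus $Q_{s+1}$ has total degree exactly $3^s$. A nontrivial factorization over $\mathbb Q$ would restrict to one on the line, since no degree is lost. Hence $Q_{s+1}$ is irreducible over $\mathbb Q$.

Its irreducible factors over $\overline{\mathbb Q}$ are therefore Galois conjugate. One of them vanishes at the rational point $(z,\omega)=(1/2,0)$, so all of them do. By (8), there is only one factor. Thus $Q_{s+1}$ is irreducible over $\overline{\mathbb Q}$, and hence over $\mathbb C$.

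The substitution $\omega=\theta z^2$ is an isomorphism after inverting $z$, and the substituted polynomials equal $1$ at $z=0$. They are therefore irreducible in $\mathbb C[z,\theta]$. They are nonproportional because their degrees in $(z,\omega)$ differ. □

### A.4 Proof of Lemma 5.1

Suppose $u=0$, with the other entries of $\Xi$ arbitrary. By induction in (1), each $b_i$ stays fixed, while $a_s$ and $q_s$ stay in $\operatorname{span}(a_0,q_0)$. The transverse residuals therefore vanish. Since they are polynomials, they have the form $J(z,\Xi)u$, and $J(z,\Xi_\infty)$ is their derivative in $u$.

To compute it, put $g=\langle b_i,q\rangle$, $h=\langle b_i,a\rangle$, and $\delta=(K_n)_{i1}$. Let $g^{(j)}$ denote the $j$th transverse residual. To first order in $u$, one step of (1) is
$$b_i'=b_i-z(\mu_ig+\sigma R\delta)q,\qquad a'=a-\rho q,\qquad q'=q-\rho a-z\sum_jg^{(j)}b_j .$$
Expand $\langle b_i',q'\rangle$ and $\langle b_i',a'\rangle$. At order zero we have $z\|q\|^2=S$ and $z\langle a,q\rangle=D$, and the $b_j$ are orthogonal with squared norms $\mu_j$. The result is (3). □

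### A.5 Proof of Theorem 5.2

Let $\mathbb F$ be the algebraically closed field of complex Puiseux series in $\sigma^{-1}$. In this subsection and the next, $|\cdot|$ is its ultrametric absolute value. Thus $|\sigma|>1$, and nonzero complex numbers have absolute value $1$. Write $x\sim x'$ if $|x-x'|<|x'|$. We run (2) and (3) with $z\in\mathbb F$ and $c=\sigma z$.

**Lemma A.1 (Initial phase).** *Suppose that $|z|\le1<|c|$, that $p\ge1$, and that $|zc^{2j-2}|<1$ for $1\le j<p$. Then*
$$\rho_j\sim-c\quad(0\le j<p),\qquad S_j\sim zc^{2j},\quad D_j\sim2jzc^{2j-1}\quad(1\le j\le p).$$

*Proof.* The statements for $\rho_0$, $S_1$, and $D_1$ are explicit. If the estimates for $S_j$ and $D_j$ hold with $j<p$, then $|D_j|<|c|$, so $\rho_j\sim-c$. Equations (2) and (6) then give $S_{j+1}\sim c^2S_j$ and $D_{j+1}\sim(2j+2)zc^{2j+1}$. □

**Lemma A.2 (Orbits that reach zero).** *Every root $z\in\mathbb F$ of $Q_\tau$ has an index $p\in\{1,\dots,\tau\}$ such that*
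$$|zc^{2p-2}|=1,\qquad\text{equivalently}\qquad |c|=|\sigma|^{1/(2p-1)} .$$
*For all $j\ge p$,*
$$|S_j|\ge|c|^2,\qquad |\rho_j|,|D_j|\le|S_j|^{1/2},\qquad |\rho_jD_j-S_j|=|S_j|,\qquad |S_{j+1}|=|S_j|\max(1,|\rho_j|^2). \tag{9}$$

*Proof.* Suppose $|\rho_j|^2>\max(1,|c|^2,|S_j|)$. Then $|\rho_{j+1}|=|\rho_j|^3$ and $|S_{j+1}|<|\rho_j|^4$, so the inequality persists forever. But $\rho_j=0$ for $j\ge\tau$. Hence
$$|\rho_j|^2\le\max(1,|c|^2,|S_j|)\qquad\text{for all }j. \tag{10}$$

If $|c|\le1$, then $|z|<1$, and (8) gives $Q_\tau\sim1$, a contradiction. If $|z|>1$, then (10) fails at $j=1$. Thus $|z|\le1<|c|$.

Let $p\ge1$ be least with $|zc^{2p-2}|\ge1$. Lemma A.1 gives $\rho_j\ne0$ for $j<p$, so $p\le\tau$. If $|zc^{2p-2}|=x>1$, then $|\rho_p|=x|c|$ and $|S_p|=x|c|^2$, contrary to (10). Hence $x=1$ and $|S_p|=|c|^2$.

Now assume $|S_j|\ge|c|^2$. Then (10) gives $|\rho_j|,|D_j|\le|S_j|^{1/2}$. There are two cases.

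- If $|\rho_j|>1$, then $|S_{j+1}|=|S_j||\rho_j|^2$. Applying (10) at $j+1$ gives $|Q_{j+1}|\le|S_j|^{1/2}$. Therefore $\rho_jD_j\sim2S_j$.
- If $|\rho_j|\le1$, then $|\rho_jD_j|<|S_j|$, $|Q_{j+1}|=|S_j|$, and $|S_{j+1}|\le|S_j|$. Applying (10) at $j+1$ gives $|\rho_j|\le|S_j|^{-1/2}$. Therefore $S_{j+1}\sim S_j$.

In both cases (9) holds at $j$, and the induction continues. □

Call a root of $Q_\tau$ *extremal* if $\tau\ge2$ and its index is $\tau$.

**Lemma A.3 (Extremal roots).** *For $\tau\ge2$, the polynomial $Q_\tau$ has extremal roots. Each satisfies $2\tau zc^{2\tau-2}\sim1$, and no two distinct ones satisfy $z\sim z'$.*

*Proof.* Substitute $z=\zeta\sigma^{-(2\tau-2)/(2\tau-1)}$, so that $zc^{2\tau-2}=\zeta^{2\tau-1}$. For $|\zeta|=1$, Lemma A.1 and $R_\tau=D_\tau/c-1$ give
$$\big|R_\tau-(2\tau\zeta^{2\tau-1}-1)\big|<1 .$$
By interpolation at nonzero complex values of $\zeta$, every coefficient of this difference has absolute value less than $1$. Thus $R_\tau$ reduces to the separable polynomial $2\tau\zeta^{2\tau-1}-1$. By Hensel's lemma, each root of the reduction lifts to exactly one root of $R_\tau$. These lifts have index $\tau$, so by Lemma A.2 they are not roots of $Q_j$ for $j<\tau$. □

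**Lemma A.4 (Direction of the response).** *Let $z$ be a root of $Q_\tau$ of index $p$, with $\tau\le t$. Then $v_t(z;\mu)$ is a nonzero multiple of a vector $(\tilde\alpha,\tilde\beta,\tilde\gamma)$ with the following properties.*

*(i) One of $\tilde\alpha,\tilde\beta$ is $\sim c^p$, and the other has absolute value less than $|c|^p$.*

*(ii) $|\tilde\gamma|\le|\sigma|$, and $\tilde\gamma\sim\sigma$ if $z$ is extremal.*

*Proof.* Put $\varepsilon=\delta/z$. Then (3) reads $(g_{j+1},h_{j+1})^\top=B_j(g_j,h_j)^\top+w_j\varepsilon$, where, omitting the subscript $j$ on the right,
$$B_j=\begin{pmatrix}1-\mu z+\mu(\rho D-S)&-\rho\\-\rho+\mu(\rho S-D)&1\end{pmatrix},\qquad w_j=\begin{pmatrix}\rho(\rho D-S)\\ \rho(\rho S-D)\end{pmatrix}.$$

*Steps from $p$ to $t$.* We show by downward induction, for $t\ge j\ge p$, that
$$g_t=C_j(g_j+\kappa_jh_j+\kappa_j'\varepsilon),\qquad C_j\ne0,\quad|\kappa_j|\le|S_j|^{-1/2},\quad|\kappa_j'|\le|S_j|^{1/2}. \tag{11}$$
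At $j=t$ take $C_t=1$ and $\kappa_t=\kappa_t'=0$. Assume (11) at $j+1$. By (9),
$$|\kappa_{j+1}|\max(1,|\rho_j|)\le|S_j|^{-1/2},\qquad|\kappa_{j+1}'|\le|S_j| .$$
Substitute one step into $g_{j+1}+\kappa_{j+1}h_{j+1}+\kappa'_{j+1}\varepsilon$. The coefficient of $g_j$ is $\sim\mu(\rho_jD_j-S_j)$, so it has absolute value $|S_j|$. The coefficient of $h_j$ is $\kappa_{j+1}-\rho_j$, of absolute value at most $|S_j|^{1/2}$. The coefficient of $\varepsilon$ has absolute value at most $|S_j|^{3/2}$. Dividing by the first coefficient proves (11).

In particular, $|\kappa_p|\le|c|^{-1}$ and $|\kappa_p'|\le|c|$. For an extremal root we have $\rho_j=0$ for all $j\ge p$, so $\kappa_p=\kappa_p'=0$. Define $(\tilde\alpha,\tilde\beta,\tilde\gamma)=v_t/C_p$.

*Steps before $p$.* For $0\le j<p$, Lemma A.1 gives
$$\rho_j\sim-c,\qquad|S_j|=|c|^{-2(p-1-j)},\qquad|D_j|\le|S_j|/|c| .$$
Hence the entries of $B_j/c$ have absolute value at most $1$. Modulo elements of absolute value less than $1$, its first row is $(0,1)$, and its second row is $(1,0)$ when $j\le p-2$. Since $(\tilde\alpha,\tilde\beta)=(1,\kappa_p)B_{p-1}\cdots B_0$, this proves (i).

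For (ii), write
$$z\tilde\gamma=\kappa_p'+\sum_{j=0}^{p-1}(1,\kappa_p)B_{p-1}\cdots B_{j+1}w_j .$$
The two entries of $w_j$ are bounded by $|c||S_j|$ and $|c|^2|S_j|$. So the term $j=p-1$ is bounded by $|c|$, and each term $j\le p-2$ by $|c|^{2-(p-1-j)}$. Thus $|z\tilde\gamma|\le|c|$, which means $|\tilde\gamma|\le|\sigma|$.

Suppose $z$ is extremal. Only the terms $j=p-1$ and $j=p-2$ can have absolute value $|c|$. By Lemmas A.1 and A.3,
$$S_{p-1}\sim c^2S_{p-2}\sim\frac1{2p},\qquad\rho_{p-1}D_{p-1}\sim-\frac{2p-2}{2p}.$$
The two terms are therefore $\sim c\,\frac{2p-1}{2p}$ and $\sim c\,\frac1{2p}$. Their sum is $\sim c$, so $\tilde\gamma\sim\sigma$. □

*Proof of Theorem 5.2.* By Proposition 4.3 and Gauss's lemma, the $Q_\tau$ are distinct irreducible polynomials over $\mathbb C(\theta)$. Hence the roots of $R_t$ in $\mathbb F$ are simple. Their response vectors are nonzero by Lemma A.4.

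Suppose that two distinct roots have proportional responses. Let $z$ be a root of $Q_\tau$ and $z'$ a root of $Q_{\tau'}$, with $\tau'\le\tau$. Since $Q_1$ has only one root, $\tau\ge2$.

By irreducibility and Lemma A.3, an automorphism of the algebraic closure of $\mathbb C(\theta)$ in $\mathbb F$ fixes $\mathbb C(\theta)$ and sends $z$ to an extremal root. It sends $\sigma$ to $\pm\sigma$. By (3), $\alpha$ is even in $\sigma$, while $\beta$ and $\gamma$ are odd. The images of $z$ and $z'$ therefore still have proportional responses. So we may assume that $z$ is extremal.

By Lemma A.4, a root of index $p$ satisfies
$$\frac{|\gamma|}{\max(|\alpha|,|\beta|)}\le\frac{|\sigma|}{|c|^p}=|\sigma|^{(p-1)/(2p-1)},$$
with equality for extremal roots. The left side depends only on the direction of the response, and the right side is strictly increasing in $p$. Thus $z'$ has index at least $\tau$. Its index is also at most $\tau'\le\tau$, so $z'$ is an extremal root of $Q_\tau$.

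For extremal roots, Lemmas A.3 and A.4 give
$$\frac{\alpha^2+\beta^2}{\gamma^2}\sim\frac{c^{2\tau}}{\sigma^2}=z^2c^{2\tau-2}\sim\frac z{2\tau}.$$
The left side again depends only on the direction. Hence $z\sim z'$, contradicting Lemma A.3.

It remains to specialize $\sigma$. Regard the roots as meromorphic functions on the compact Riemann surface of the splitting field of $R_t$ over $\mathbb C(\sigma)$. For each pair of roots, their difference and some $2\times2$ minor of their responses are nonzero meromorphic functions. These functions have finitely many zeros and poles. Let $\mathcal E_t(\mu)$ consist of the corresponding positive values of $\theta$. □

### A.6 Proof of Proposition 4.2(b)

As $\theta\to\infty$ we have $\varphi\to0$, so part (a) gives $N_t\ge3^{t-1}$ for large $\theta$.

For the reverse inequality, let $M_p$ be the number of roots of $R_t$ in $\mathbb F$ with index $p$. As a polynomial in $c$, $R_t$ has constant term $-1$ and, by Appendix A.2, leading coefficient $(2/\sigma)^{3^{t-1}}$. Taking the absolute value of the product of its roots and using Lemma A.2 gives
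$$\sum_p\frac{M_p}{2p-1}=3^{t-1}.$$

The automorphism $\sigma^a\mapsto e^{2\pi ia}\sigma^a$ of $\mathbb F$ permutes the roots of index $p$. It multiplies the leading coefficient of $c$ by $e^{2\pi i/(2p-1)}$. Hence at most $M_p/(2p-1)$ of these roots have a positive real leading coefficient. The series are algebraic, so they converge for large real $\sigma$, and only those with a positive leading coefficient can then take positive values. Thus $N_t\le3^{t-1}$. □

### A.7 Proof of Theorem 6.1

**Step 1: the noise.** The rows of $U$ are independent $N(0,K)$. Given $U$, the rows of $A_0$ are independent $N(0,K_n)$. Given $V$, the entries of $q_0$ are independent $N(0,\nu_n)$, independently of $(U,A_0)$.

The central limit theorem gives $\sqrt n(K_n)_{i1}\Rightarrow\sqrt{\mu_i}\,G_{i3}$, jointly in $i\ge2$. Conditionally on $(U,V)$, it gives
$$\sqrt n\,\big(\langle b_{i,0},q_0\rangle,\ \langle b_{i,0},a_0\rangle-(K_n)_{i1}\big)_{i}\Rightarrow\big(\sqrt{\mu_i}\,G_{i1},\ \sqrt{\mu_i}\,G_{i2}\big)_i ,$$
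because $K_n$ tends to the diagonal matrix $K$ and $\nu_n\to1$. The conditional limit does not depend on $(U,V)$, so the two limits are independent. Hence $\sqrt n\,u\Rightarrow Z=(Z_i)_i$. This vector has a positive density on $\mathbb R^{3(k-1)}$.

**Step 2: the depth of each branch.** Choose disjoint compact intervals $I_j\subset I$ with $z_j$ in the interior of $I_j$. The residual converges uniformly on $I$, in probability, to $(\sigma R_t,0,\dots,0)$. Consequently $\hat z_n\in\bigcup_jI_j$ with probability tending to one, and any minimizer $\hat z_{n,j}$ over $I_j$ tends to $z_j$ in probability.

Since $z_j$ is simple, $R_t$ changes sign there. With probability tending to one, the longitudinal residual therefore has a zero $z_{n,j}\in I_j$, and $z_{n,j}\to z_j$. Lemma 5.1 gives
$$\|J(\hat z_{n,j},\Xi_n)\sqrt n\,u\|^2\ \le\ n\min_{I_j}\|r_t\|^2\ \le\ \|J(z_{n,j},\Xi_n)\sqrt n\,u\|^2 .$$
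Both outer terms equal $\|J(z_j,\Xi_\infty)\sqrt n\,u\|^2+o_{\mathbb P}(1)$. Thus
$$\Big(n\min_{I_j}\|r_t\|^2\Big)_{j\le N}\Rightarrow\big(H(z_j)\big)_{j\le N}. \tag{12}$$

**Step 3: no ties.** For $j\ne l$, the difference $H(z_j)-H(z_l)$ is a quadratic form in $Z$. It is nonzero because $v_t(z_j;\mu_2)$ and $v_t(z_l;\mu_2)$ are linearly independent. It therefore vanishes with probability zero. The limit law now follows from (12) and the continuous mapping theorem.

**Step 4: full support.** Fix $j$. By Theorem 5.2, the plane $v_t(z_j;\mu_2)^\perp$ meets each other plane $v_t(z_l;\mu_2)^\perp$ in a line. Choose a vector $w$ in the first plane and outside these finitely many lines. At $Z=(w,0,\dots,0)$ we have $H(z_j)=0<H(z_l)$ for all $l\ne j$. The inequalities $H(z_j)<H(z_l)$ hold on a neighborhood of this point, so $\pi_j>0$. □

### A.8 Proof of Proposition 6.3

With $\mu=1$, recursion (3) gives
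$$g_1=(1-2z)g_0+c(h_0+\delta),\qquad h_1=h_0+c(1-z)g_0+c^2\delta,$$
$$g_2=\big(1-2z+zc^2(4z-3)\big)g_1+c(1-2z)\big[h_1+\big(1-c^2(4z-3)\big)\delta\big].$$
At $z=1/2$ this equals $-(\sigma^3/16)(h_0+\delta)$. At $z_\pm$ we have $1-2z=4zc^2(1-z)$, so the coefficient of $g_1$ is $zc^2$. Collecting terms gives
$$\alpha=c^2(1-2z),\qquad\beta=zc^3(5-4z),\qquad\gamma=c^3(4z^2-7z+4).$$
This proves (5).

**Separation.** Only the vector (5) at $z_0$ has first coordinate zero. At $z_-$ all three coordinates are positive, and $\beta/(\beta+\gamma)<1$. At $z_+$ we have $\alpha<0$. Proportionality with the vector at $z_-$ would force $\beta+\gamma<0$, that is, $z_+>2$. But then
$$\frac\beta{\beta+\gamma}=\frac{z_+(4z_+-5)}{2z_+-4}>1 .$$
Hence the three responses are pairwise independent for every $\theta$, and Appendix A.7 applies.

**A balanced label scale.** Ties have probability zero and the responses are continuous in $\theta$, so $\pi_-$ is continuous. Divide the vectors (5) by $\sigma^3$.

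As $\theta\to0$, we have $1-2z_-=O(\theta)$, and the vector at $z_-$ tends to $(0,\frac3{16},\frac38)$. This is $-3$ times the vector at $z_0$, so $\pi_-\to0$.

As $\theta\to\infty$, we have $z_-\to0$ and $z_+\to1$. The vectors at $z_-$ and $z_+$ tend to $0$ and $(0,1,2)$, so $\pi_-\to1$. The intermediate value theorem gives a scale with $\pi_-=1/2$. □

**An exceptional scale for $t\ge3$.** At $z_-$ and $\mu=1$, recursion (3) gives $g_3=(1-z_--S_2)g_2$. As $\theta\to0$ this factor equals $\theta/8+O(\theta^2)$, which is positive. As $\theta\to\infty$ it is negative, because $S_2\ge D_2=c\to\infty$. It therefore vanishes at some $\theta$, where $v_t(z_-;1)=0$ for all $t\ge3$.

### A.9 Proof of Theorem 7.1

**(a)** Choose an orthonormal basis whose first vector is $y/\|y\|$. By rotational invariance and the central limit theorem, $K\to I_m$ in probability and $\sqrt d\,(K_{i1})_{i\ge2}\Rightarrow(G_{i4})_{i\ge2}$, a standard Gaussian vector. Applying Step 1 of Appendix A.7 conditionally on the inputs gives
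$$\sqrt n\,u_i\Rightarrow(G_{i1},\ G_{i2}+G_{i3},\ G_{i3})+\sqrt\chi\,(0,G_{i4},G_{i4}),$$
with all four families independent. This is the stated law. Steps 2–4 use only separation, the convergence of $\Xi_n$, and a positive limiting density for $\sqrt n\,u$. They therefore apply unchanged.

Two networks trained on the same data share only the variables $G_{i4}$. Their joint limiting noise has a positive density, so Step 4 applies to any pair of branches.

**(b)** At $\theta=3/32$ we have $Q_2(2)=0$ and $Q_2(0.4)>0$. Hence $z_+=2$ and $0.4<z_-<0.5$.

At infinite width, $u_i=(0,K_{i1},K_{i1})$. Step 2, with $d$ in place of $n$, gives the limiting depths $(\beta+\gamma)^2\sum_iG_{i4}^2$. By (5), $\beta+\gamma$ vanishes at $z_+$ and at neither other branch. The infinite-width minimizer therefore tends to $2$.

For the law in (a), the law of large numbers gives
$$\frac{H(z)}{(m-1)\theta^3}\longrightarrow\bar H(z):=\frac{\alpha^2+\beta^2+(1+\chi)(\beta+\gamma)^2}{\theta^3}\qquad(m\to\infty).$$
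By (5),
$$\bar H(z_0)=\frac1{256}+\frac{1+\chi}{64},\qquad\bar H(z_+)=1536+2304=3840 .$$
At $z_-$ we have $\beta/\sigma^3>3(0.4)^4>\frac1{16}$ and $(\beta+\gamma)/\sigma^3>3(0.4)^3>\frac18$. Thus $\bar H(z_-)>\bar H(z_0)$ for every $\chi$.

Finally, $\bar H(z_0)-\bar H(z_+)$ has the sign of $\chi-\chi_c$, where $\chi_c=64\cdot3840-\frac54=245758.75$. □
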